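# Asymptotic Optimality in Mean, at Almost All Degrees, of Sum-of-Squares Controllers for Accessible Systems with Quadratic Input Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to design a feedback controller is to maximize the integral of a degree-$d$ polynomial sub-solution of the Hamilton-Jacobi-Bellman (HJB) equation by Sum-of-Squares (SOS) programming, and to use this polynomial in place of the value function. The polynomials converge in $L^1$. The available performance bound needs convergence in $W^{1,\infty}$, which is impossible when the value function is not differentiable. We prove that the controllers nevertheless approach optimal performance, in mean over initial states, along a set of degrees of density one. The result covers finite-horizon polynomial problems with input-affine, strongly accessible dynamics, quadratic input cost, inputs in a ball, and inactive state constraints. The SOS program is the usual one with a polynomially growing bound on the norm of the unknown. This bound is redundant when the state constraint set is an invariant ball over which the objective is integrated. The main step is a new performance bound: on compact subsets of an open set of full measure, the mean sub-optimality is at most a constant times $d^2$ times the gain in the SOS objective from a slight increase of the degree, plus a vanishing term.

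## I. Introduction

The Value Function (VF) of a family of Optimal Control Problems (OCPs) is

$$V(x_0,t_0)=\inf\Big\{\int_{t_0}^T c(x,u,t)\,dt+g(x(T)):\ \dot x=f(x,u),\ u(t)\in U,\ x(t_0)=x_0\Big\}.\tag{1}$$

For a function $J(x,t)$ put $H_J:=\partial_tJ+c+\nabla J^Tf$. The VF solves the HJB equation $\min_{u\in U}H_V=0$, $V(\cdot,T)=g$. Every differentiable $J$ defines a controller

$$k_J(x,t)\in\arg\min_{u\in U}H_J(x,u,t).\tag{2}$$

If $H_J\ge0$ and $J(\cdot,T)\le g$, then $J\le V$, and $J$ is called a sub-VF. For polynomial data, one can maximize the integral of a degree-$d$ sub-VF by SOS programming and insert the solution $P_d$ into Eq. (2) [1]–[3].

Jones and Peet [1] proved that $P_d\to V$ in $L^1$, and that the sub-optimality of $k_J$ is at most $C\|J-V\|_{W^{1,\infty}}$. These results do not combine, since a $W^{1,\infty}$ limit of polynomials is $C^1$, while VFs commonly have kinks. Weaker norms do not close the gap: even $W^{1,p}$ convergence with $p<\infty$ is compatible with poor controllers [4]. Two questions remain.

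**Q1:** When $V$ is not differentiable, can the sub-optimality of $k_{P_d}$ be bounded in terms of the optimal values of the SOS programs?

**Q2:** Does the cost of $k_{P_d}$ converge to the optimal cost?

We study them for input-affine, strongly accessible polynomial systems with quadratic input cost, inputs in a ball, and inactive state constraints (Assumptions A1–A3). We use the SOS program of [1], with the same degree bound on $P$ and on the multipliers, and add the normalization $\|P\|_{L^2}\le d^A$.

### A. Q1: Performance Bounds From The SOS Objective

The bounds in [1], [4], [5] require pointwise control of the gradient error or of the HJB residual. Kunisch and Vásquez-Varas [6] obtain performance estimates for nonsmooth VFs, for controllers built by regularizing the exact VF.

Let $\rho_d$ be the optimal value of the degree-$d$ program, $\Lambda$ the set of initial states, and $L(x_0,P)$ the excess cost of $k_P$ from $(x_0,0)$. Theorem 1 gives $b>0$ such that every $P$ feasible at degree $d$ satisfies

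$$\int_{\Lambda'}L(x_0,P)\,dx_0\le C\Big[d^2\Big(\rho_{d+\lceil d^{1-b}\rceil}-\int_{\Lambda\times[0,T]}P\Big)+d^{-b}\Big].$$

Here $\Lambda'$ is any compact subset of a fixed open set of full measure in $\Lambda$, and $C$ depends on $\Lambda'$.

The difficulty is that the closed loop may squeeze many initial states into the small set where $P$ is inaccurate. Bernstein's inequality excludes this if the $L^1$ error near the optimal trajectories is $o(d^{-2})$. The global error cannot be expected to be so small, because the best $L^1$ approximation of $|x|$ already has error of order $d^{-2}$.

We therefore use near-optimality of $P$. If $P$ has a large error along a tube of optimal trajectories, we replace it there by an accurate sub-VF. This improves the objective and raises the degree only by $d^{1-b}$. The idea resembles interior estimates for Galerkin methods [7]. Most of our work goes into carrying the SOS certificate through the replacement.

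### B. Q2: Convergence Of The Controllers

Henrion and Pauwels [8] showed that the error of a sub-VF decreases along optimal trajectories, a fact we use. Near-optimality of controllers of Form (2) is obtained in [9] under regularity assumptions on the computed controllers, uniform in the approximation order. Korda, Henrion and Jones [10] note the lack of convergence guarantees for controllers extracted from the usual relaxations. They introduce a different hierarchy, based on densities, whose rational controllers converge in mean under an approximability assumption. Controllers extracted from moments are studied in [11].

Theorem 2 shows that, under the assumptions above, $\int_\Lambda L(x_0,P_d)\,dx_0\to0$ outside an exceptional set of degrees. This set contains $O(D^{1-b/4})$ of the first $D$ degrees and is determined by the numbers $\rho_d$. To our knowledge, this is the first such result for the controller (2) that assumes no regularity of the VF or of the computed controllers.

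The proof also needs a convergence rate. For discounted problems, the rates $O(1/\log\log d)$ [12] and $O(1/\log d)$ [13] are known, and [13] gives a polynomial rate under further assumptions. In our setting we prove the rate $O(d^{-2+2\delta})$ for every $\delta>0$ (Proposition 1).

## II. Notation

We write $z=(x,t)$ and $\zeta=(y,s)$. The symbols $\nabla$ and $D^2$ refer to $x$, while $\nabla_z$ and $D_z^2$ refer to $z$. We put $\mathcal LJ:=\partial_tJ+\nabla J^Tf(x,u)$, so that $H_J=\mathcal LJ+c$. The open ball of radius $r$ about $x$ is $B(x,r)$, and $a_+:=\max\{a,0\}$.

The letters $C$ and $\gamma$ denote large and small positive constants, independent of $d$ and $P$. We write $F\asymp Z$ if $\gamma Z\le F\le CZ$. In Sections V–VII, $d$ is sufficiently large.

## III. Optimal Control Problems And Their SOS Programs

Let $\Omega\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be the closed unit balls. Other radii reduce to this case by scaling. We assume the following throughout.

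- **A1.** $f=f_0(x)+G(x)u$ and $c=c_0(x,t)+c_1(x,t)^Tu+\alpha|u|^2$, where $\alpha>0$ and $f_0,G,c_0,c_1,g$ are polynomial.
- **A2.** $\Lambda\subseteq\Omega$ is compact and $\partial\Lambda$ has measure zero. Every trajectory starting in $\Lambda$ stays in $\Omega$ for time $T$.
- **A3.** The Lie algebra generated by the vector fields $(f(\cdot,u),1)$, $u\in U$, has rank $n+1$ at some point of $\mathbb R^{n+1}$.

The containment in A2 is the hypothesis used in [1]. Assumption A3 is strong accessibility, which for linear systems is the Kalman rank condition.

Under A1 the controller (2) is unique and locally Lipschitz when $J$ is a polynomial:

$$k_J=\kappa(w_J),\qquad w_J:=c_1+G^T\nabla J,\qquad \kappa(w):=-\frac{w}{\max\{2\alpha,|w|\}}.$$

For $x_0\in\Lambda$, the *loss* $L(x_0,J)$ is the cost of the closed-loop trajectory from $(x_0,0)$ minus $V(x_0,0)$. By A2, $0\le L\le C$, uniformly in $J$.

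Let $\mathcal M_d$ be the cone of polynomials

$$s_0+s_1(1-|x|^2)+s_2(1-|u|^2)+s_3\,t(T-t),$$

where the $s_i(x,u,t)$ are SOS of degree at most $d$. Fix any $A\ge n+2$ and consider the semidefinite program

$$\begin{aligned}\rho_d:=\sup\ &\int_{\Lambda\times[0,T]}P\,dz\\ \text{subject to }\ &\deg P\le d,\quad H_P\in\mathcal M_d,\quad g-P(\cdot,T)\in\mathcal M_d,\\ &\|P\|_{L^2(\Omega\times[0,T])}\le d^A.\end{aligned}\tag{3}$$

Without its last line, this is the program of [1] with unit weight; to see this, set $u=0$ and $t=T$ in the terminal certificate. The feasible sets increase with $d$. Integrating $H_P\ge0$ along trajectories shows that $P\le V$ on $\Lambda\times[0,T]$.

**Remark 1.** If $\Lambda=\Omega$, the norm constraint is redundant for large $d$. Indeed, let $P$ satisfy the other constraints, with objective value at least $\rho_d-1$. Then $P\le V$ and Proposition 1 give $\|P\|_{L^1}\le C$. Fact 2 in Appendix B gives $\|P\|_{L^2}\le Cd^{n+1}$. In this case our theorems concern exactly the program of [1].

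**Example 1.** Take $\dot x=-x+u$, $c=u^2$, $g=-3x^2$, $T=1$ and $\Lambda=\Omega=[-1,1]$. Then A1–A3 hold. From $x_0=0$ the input $u\equiv1$ has negative cost, so there are two opposite optimal inputs, with $x(1)\neq0$. Their costs, as functions of $x_0$, touch $V(\cdot,0)$ from above with different slopes. Thus $V$ is not differentiable and $\|P_d-V\|_{W^{1,\infty}}\not\to0$. Theorems 1 and 2 apply.

## IV. Properties Of Value Functions

We show that the VF

(A) extends to a semiconcave sub-solution on $\mathbb R^{n+1}$, and

(B) is $C^2$ and piecewise analytic around almost every optimal trajectory.

For background on semiconcavity see [14].

### A. The VF Extends To A Semiconcave Sub-Solution

Multiply $f_0,G,c_0,c_1,g$ by smooth, compactly supported cutoffs that leave them unchanged near $[-1,1]^n\times[0,T]$. By A2, this does not change $V$ on $\Lambda\times[0,T]$ or along trajectories that start there. We use the modified data from now on, except in the proof of Lemma 2.

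**Lemma 1.** *The VF extends to a bounded Lipschitz function on $\mathbb R^{n+1}$ with $D_z^2V\le CI$ and*

$$|V(y,s)-g(y)+(s-T)H_0(y)|\le C(s-T)^2,\tag{4}$$

*where $H_0(y):=\min_{u\in U}\{c(y,u,T)+\nabla g(y)^Tf(y,u)\}$. After adding to $c_0$ a smooth bounded function of $t$ that vanishes near $[0,T]$, we have $H_V\ge0$ almost everywhere on $\mathbb R^{n+1}$, for all $u\in U$.*

*Proof.* For $-2\le t\le T$ use Eq. (1). Rescaling $[t,T]$ to $[0,1]$ writes $V$ as an infimum of functions of $z$ with uniformly bounded derivatives up to order two. So $V$ is bounded, Lipschitz and semiconcave there. Dynamic programming gives $H_V\ge0$ almost everywhere, and expanding the cost gives Eq. (4).

For $0\le\tau\le2$ and a mollifier $\eta$, set

$$V(x,T+\tau):=g(x)-\tau\int H_0(x-\tau y)\eta(y)\,dy+C\tau^2.$$

Since $H_0$ is Lipschitz, the middle term has bounded second derivatives, and its gradient is $(0,-H_0(x))+O(\tau)$. Thus Eq. (4) holds, and $H_V\ge0$ if $C$ is large. By Eq. (4), $V$ is differentiable at every point of $\{t=T\}$, so it is semiconcave across this hyperplane.

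Finally, multiply $V$ by a nonnegative cutoff in $t$ that equals one on $[-1,T+1]$ and is supported in $(-2,T+2)$. Since $H_V$ is bounded, a bounded increase of $c_0$ restores $H_V\ge0$. ∎

### B. Almost Every Optimal Trajectory Lies In A Regular Tube

Put $\mu:=(|w_V|/2-\alpha)_+$. This is the multiplier of the input constraint.

**Lemma 2.** *There is an integer $N\ge3$, depending only on $f$, such that almost every $x_0\in\Lambda$ has a ball $B(x_0,10r)\subset\Lambda$ with the following properties.*

1. *Each $y\in B(x_0,8r)$ has a unique optimal trajectory $X(y,\cdot)$. The map $(y,t)\mapsto(X(y,t),t)$ is bi-Lipschitz from $B(x_0,8r)\times[0,T]$ onto a tube $\mathcal T$ whose closure lies in $\operatorname{int}\Omega\times[0,T]$. On $\mathcal T$, $V$ is $C^2$ and $u^*:=\kappa(w_V)$ is Lipschitz.*
2. *Finitely many disjoint analytic hypersurfaces $\{\nu_i=0\}$ divide $\mathcal T$ into pieces, and $V$ is analytic on the closure of each piece. Each trajectory meets each hypersurface once, with $\frac d{dt}\nu_i>0$. A hypersurface either lies in $0<t<T$ or is an end face, with $\nu_i=t$ or $\nu_i=t-T$. On each piece, either $\mu\equiv0$, or $\mu$ vanishes only on the bounding hypersurfaces, near which it is a power of $|\nu_i|$ times a positive analytic function.*
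3. *For all small $\sigma>0$ and all $y\in B(x_0,9r)$, the points $(x,t)$ with $0\le t\le\sigma$ from which $(y,\sigma)$ can be reached contain a set of measure $\sigma^N$.*

*Proof.* Optimal trajectories exist by Filippov's theorem. By Pontryagin's principle they are projections of *extremals*. These are the solutions of

$$\dot x=f(x,u),\qquad \dot p=-\nabla_x(c+p^Tf)(x,u,t),\qquad \dot t=1,$$

with $u=\kappa(w)$ and $w=c_1+G^Tp$, that end at a point $(\xi,\nabla g(\xi),T)$.

This vector field $F$ is locally Lipschitz. Put $\varphi:=|w|^2-4\alpha^2$. Then $F$ equals a polynomial field $F_1$ on $\{\varphi\le0\}$ and an analytic field $F_2$ on $\{\varphi\ge0\}$, and locally $F-F_1=O(|\varphi|)$. We consider the open set of $\xi$ whose extremals exist on $[0,T]$.

**Part 1 of Proof: Finitely many switchings.** We use a Noetherian argument in the spirit of [15]. The Lie derivatives $\varphi_j:=F_1^j\varphi$ are polynomials, and along an extremal

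$$\dot\varphi_j=\varphi_{j+1}+O(|\varphi_0|).$$

By Hilbert's basis theorem, some $\varphi_k$ lies in the ideal generated by $\varphi_0,\dots,\varphi_{k-1}$. By Gronwall's inequality, the vector $(\varphi_0,\dots,\varphi_{k-1})$ therefore vanishes either identically or nowhere along an extremal.

In the second case, let $\varphi_j$ be its first nonzero component at a time $t_0$. Repeated integration gives $\varphi(t)\sim\varphi_j(t_0)(t-t_0)^j/j!$. So $\varphi$ has finitely many zeros, each of finite order.

The first case occurs on an algebraic set of $\xi$. This set is either null or everything. If it is everything, all extremals follow $F_1$ and have $|w|=2\alpha$, and we call every $\xi$ regular.

**Part 2 of Proof: Analytic switching times.** Suppose that the algebraic set is null. Call a zero of an analytic function $\Psi(\xi,t)$ *stable* if, near it, $\Psi$ is $(t-\vartheta(\xi))^j$ times a nonvanishing analytic function, with $\vartheta$ analytic.

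The zeros of order $j$ in $t$ lie in $\{\partial_t^{j-1}\Psi=0,\ \partial_t^j\Psi\ne0\}$. This is a countable union of analytic graphs $t=\vartheta(\xi)$ over balls. On each graph, $\Psi,\dots,\partial_t^{j-2}\Psi$ either vanish identically, which makes the zeros stable, or vanish simultaneously only for a null set of $\xi$. Hence, outside a null set of $\xi$, all zeros of finite order are stable.

Apply this to $\varphi$ along the flows of $F_1$ and $F_2$ started from the analytic family $(\xi,\nabla g(\xi),T)$. The stable zeros define countably many new analytic families. Start both flows from each of these, and repeat. Discard the countably many null sets that arise, the null set from Part 1, and all $\xi$ at which a nonconstant $\vartheta$ equals $0$ or $T$.

Call the remaining $\xi$ regular. For a regular $\xi_0$, argue by induction over its finitely many zeros, backward from $T$. Stability shows that all nearby extremals follow the same sequence of fields. They meet $\{\varphi=0\}$ exactly at analytic times $\vartheta_i(\xi)$, and these zeros are stable from both sides.

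**Part 3 of Proof: The tube.** The map $\xi\mapsto x(0)$ is locally Lipschitz, and it is analytic near regular points. By the theorems of Rademacher and Sard, almost every $x_0\in\operatorname{int}\Lambda$ has two properties: $V(\cdot,0)$ is differentiable at $x_0$, and every preimage of $x_0$ is regular and noncritical.

The cost of a fixed optimal input, as a function of the initial state, touches $V(\cdot,0)$ from above with gradient $p(0)$. So $p(0)=\nabla V(x_0,0)$, and the optimal extremal from $x_0$ is unique. Let $\xi_0$ be its endpoint. By compactness, optimal trajectories from nearby $y$ end near $\xi_0$. They are therefore unique, their endpoints depend analytically on $y$, and $V(\cdot,0)$ is analytic near $x_0$.

Fix $\bar x=X(y,t)$, with costate $p$, and apply the optimal input of $y$ from a nearby point $(x,t)$. Running it forward bounds $V(x,t)$ from above. Running it backward to time $0$ bounds $V(x,t)$ from below. Both bounds are uniformly $C^2$ in $x$ and are exact at $\bar x$. Hence

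$$|V(x,t)-V(\bar x,t)-p^T(x-\bar x)|\le C|x-\bar x|^2.$$

Comparing two such expansions gives $|p-p'|\le C|\bar x-\bar x'|$. Since $F$ is locally Lipschitz, $|y-y'|\le C|\bar x-\bar x'|$. This proves the bi-Lipschitz property. The tube lies in $\operatorname{int}\Omega\times[0,T]$ by A2, because the flow of a fixed input is an open map.

The cost-to-go is piecewise analytic in $(y,t)$, and $\mu=\varphi_+/(2|w|+4\alpha)$. So Part 2 gives Statement 2. Moreover, $V$ is $C^1$ on $\mathcal T$. The jump of $D_z^2V$ across a hypersurface is thus a multiple of $\nabla_z\nu_i\nabla_z\nu_i^T$. The minimized Hamiltonian is $C^1$, so differentiating the HJB equation on each side shows that this jump annihilates $(f(x,u^*),1)$. By transversality the jump is zero, and $V$ is $C^2$.

**Part 4 of Proof: Statement 3.** By Krener's theorem (Fact 4), there are $n+1$ constant inputs with the following property. Follow them backward from $(y,\sigma)$ for times $\tau_1,\dots,\tau_{n+1}$. Then the Jacobian determinant of the endpoint with respect to $\tau$ is not identically zero.

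This determinant is analytic, and its Taylor coefficients in $\tau$ are polynomials in $y$. Let $j$ be the degree of its lowest nonzero homogeneous part. For almost every $x_0$, that part is nonzero at some $\bar\tau$ whose entries are positive with sum less than one.

For $y$ near $x_0$ and $|\tau-\sigma\bar\tau|\le\gamma\sigma^{j+1}$, the determinant then has modulus at least $\gamma\sigma^j$. The endpoint map has bounded second derivatives, so it is injective on this ball. Its image has measure at least $\gamma\sigma^{j+(j+1)(n+1)}$. Take $N=(j+1)(n+2)$ and shrink $r$. ∎

## V. SOS Certificates That Raise The Degree Only Slightly

We need to multiply SOS certificates by smooth functions while raising the degree by $o(d)$. Certificates obtained from squared kernels and from smooth square roots appear in [16] and [17]. We give a local version of these ideas.

Fix $\delta\in(0,1/4)$ and put

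$$h:=d^{-1+\delta},\qquad d_0:=\lceil d^{1-\delta/2}\rceil,\qquad \Delta(t):=t(T-t)+h^2.$$

Let $\mathcal B:=[-1,1]^n\times[-1,1]^m\times[0,T]$ and $\mathcal D:=\Omega\times[-1,1]^m\times[0,T]$. Write $t=T(1-\cos\theta)/2$. The functions below depend on $d$, and all bounds are uniform in any further parameters.

**Definition 1.** A function $F(x,u,t)$ is

- *moderate* if it is $O(d^j)$ for some $j$, and *negligible* if it is $O(d^{-j})$ for every $j$;
- *slow* if, for some $j$, its derivatives in $(x,u,\theta)$ satisfy $|\partial^\beta F|\le C_\beta d^jh^{-|\beta|}$ on $\mathcal B$ for all $\beta$;
- *tame* if $F>0$, both $F$ and $1/F$ are moderate, and $|\partial^\beta F|\le C_\beta h^{-|\beta|}F$ on $\mathcal B$ for all $\beta$.

We write $F\succeq0$ if, on $\mathcal D$, $F$ is moderate and differs negligibly from an element of $\mathcal M_{d+Cd_0}$. We write $F\succeq F'$ if $F-F'\succeq0$.

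Sums and products of slow functions are slow. Sums, products and real powers of tame functions are tame. The function $\Delta=\frac{T^2}4\sin^2\theta+h^2$ is tame. The relation $\succeq$ is preserved by sums of polynomially many terms.

Derivative bounds in $t$ imply the same bounds in $\theta$. Whenever we use that $\mathcal LF$ is slow, $F$ satisfies the bounds in $t$. By Fact 2, a feasible $P$ and its first derivatives are moderate on $\mathcal D$.

**Lemma 3.**

1. *A slow function differs negligibly, together with its derivatives in $(x,u,t)$ up to order two, from a polynomial of degree $d_0$ in the same variables. Hence $a^2F\succeq0$ whenever $a$ is slow and $F\succeq0$.*
2. *A fixed smooth function of slow functions is slow, provided their values stay in a compact subset of its domain. If $F$ is slow, $Z$ is tame and $F\asymp Z$ on $\mathcal B$, then $F$ is the square of a slow function.*
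3. *Let $J=a_1P+a_2$, where $a_1(z),a_2(z)$ are slow and $P$ is a polynomial of degree at most $d$, moderate on $\mathcal D$. Suppose $H_J\succeq0$ and $g-J(\cdot,T)\succeq0$. Then some polynomial within $Cd^{-3}$ of $J$ on $\Omega\times[0,T]$ satisfies the degree and SOS constraints of (3) at degree $d+Cd_0$.*

*Proof.* (1) After substituting cosines for all variables, integration by parts bounds the Chebyshev coefficient of index $\beta$ by $C_kd^j(h|\beta|)^{-k}$, for every $k$. Since $hd_0\ge d^{\delta/2}$, the tail $|\beta|>d_0$ is negligible, even with the factor $|\beta|^4$ arising from two differentiations.

(2) If $a$ is bounded and slow, interpolation between its $C^0$ and $C^k$ norms gives $|\partial^\beta a|\le Cd^{j|\beta|/k}h^{-|\beta|}$ for $|\beta|\le k$. The chain rule then bounds the derivatives of order $k$ of the composite by $Cd^jh^{-k}$. For the last claim, write $\sqrt F=\sqrt Z\sqrt{F/Z}$.

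(3) Replace $a_1,a_2$ by polynomials as in Statement 1. Each constraint function then differs from an element of $\mathcal M_{d+Cd_0}$ by a negligible polynomial of degree at most $d+Cd_0$. By Lemma 8 in Appendix A, such a polynomial lies in $\mathcal M_{d+Cd_0}$ after $d^{-3}$ is added. So it suffices to subtract $d^{-3}(1+T-t)$. ∎

We next localize. Choose a smooth even function $\psi$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)^2=1$. Take products of its rescaled translates, with spacing $h$ in each $x_i$ and spacing $\pi/\lceil1/h\rceil$ in $\theta\in[0,\pi]$. This gives slow functions $\psi_j(z)$ with $\sum_j\psi_j^2=1$.

Let $\hat\psi_j$ be the sum of $\psi_i^2$ over $|i-j|_\infty\le1$. It equals one on $\operatorname{supp}\psi_j$. Its support $\mathcal C_j$ is called a *cell*. A cell has diameter $O(h)$, and $\Delta$ varies on it by a bounded factor.

**Lemma 4.** *Let $F=a-P$, with $a(z)$ slow and $P$ feasible at degree $d$. For cells and points in a fixed compact subset of $\operatorname{int}\Omega\times[0,T]$,*

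$$\psi_j^2(q_j\pm F)\succeq0,\qquad q_j:=C(dh)^{n+1}\Big(\sup_{\mathcal C_j}|F|+d^{-3}\Big),\tag{5}$$

$$|F(z)|\le C(dh)^{n+2}\Delta(t)^{-1/2}\,h^{-n-1}\int_{|\zeta-z|\le h,\ 0\le s\le T}|F|\,d\zeta+d^{-3}.\tag{6}$$

*Proof.* Up to a negligible error, $\hat\psi_jF$ is a polynomial in $(x,t)$ of degree $d+d_0$. The measure $\omega$ of Lemma 8 gives mass $O(h^{n+1})$ to $\mathcal C_j$. That lemma therefore yields $q_j\pm\hat\psi_jF\succeq0$. Multiplying by $\psi_j^2$ gives Eq. (5).

For Eq. (6), multiply $F$ by a slow cutoff that equals one at $z$ and is supported within distance $h$ of $z$. The product differs negligibly from a polynomial of degree at most $2d$. Apply the first inequality of Fact 1 in each variable, on the product of $[0,T]$ and a cube of fixed size centered at $x$. Finally, use $t(T-t)+d^{-2}\ge\Delta/(dh)^2$. ∎

## VI. The SOS Programs Converge At A Nearly Quadratic Rate

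We smooth $V$ with a kernel whose spatial width shrinks in time. By semiconcavity, the shrinking dominates the commutator between smoothing and the dynamics. Commutator estimates of this type go back to [18]. The use of semiconcavity for second-order $L^1$ estimates appears in [19].

Let $\xi\in\mathbb R^n$ and $\tau\in\mathbb R$ be independent random variables, with densities proportional to $(1+|\xi|^2)^{-n-4}$ and $\operatorname{sech}(\lambda_2\tau)$. Put $\lambda_1:=1+2\sup_{\mathcal B}\|D_xf\|$ and $h_t:=he^{-\lambda_1t}$, and define

$$SJ(z):=\mathbb E\,J(x+h_t\xi,\ t+h\tau)=\int K(z,\zeta)J(\zeta)\,d\zeta .$$

The explicit form of $K$ gives, for $0\le t\le T$,

$$|\partial_z^\beta K|\le C_\beta h^{-|\beta|}K,\qquad |y-x|\,|\nabla_yK|\le CK,\qquad \int_{\Omega\times[0,T]}K\,dz\le1.\tag{7}$$

Also $K\le Ch^{-n-1}$, and $K\asymp h^{-n-1}$ when $|\zeta-z|=O(h)$. We fix $\lambda_2$ so large that, on $\mathcal B$,

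$$-\mathcal LK(\cdot,\zeta)\ge K/h\qquad\text{whenever } s\le t-h.\tag{8}$$

This is possible because the time density contributes at least $\lambda_2\tanh(\lambda_2)K/h$. The other terms are at most $CK/h$, with $C$ independent of $\lambda_2$.

Differentiating under the expectation gives

$$\mathcal LSJ-S\mathcal LJ=\int K(z,\zeta)\,\nabla J(\zeta)^T\big[f(x,u)-f(y,u)-\lambda_1(y-x)\big]\,d\zeta.\tag{9}$$

Smoothing also turns pointwise inequalities into certificates. Suppose that $F(\zeta,u)$ is a polynomial of degree at most two in $u$, whose coefficients are measures in $\zeta$ with uniformly moderate mass on unit balls. Then

$$F(\cdot,u)\ge0\ \text{ for all }u\in U\quad\Longrightarrow\quad SF\succeq0.\tag{10}$$

Indeed, Eq. (7) allows us to write $K=(1+|\zeta|)^{-n-2}a_\zeta(z)^2$, with $a_\zeta$ slow uniformly in $\zeta$. By the S-lemma (Fact 3), the density of $F$ with respect to a dominating measure lies in $\mathcal M_2$. Replace $a_\zeta$ by its polynomial approximation and integrate over $\zeta$.

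**Proposition 1.** *For $C_1$ large, $V_h:=SV-C_1h^2(1+T-t)$ is slow and bounded, and*

$$H_{V_h}\succeq SH_V\succeq0,\qquad g-V_h(\cdot,T)\succeq0,\qquad\|V-V_h\|_{L^1(\Omega\times[0,T])}\le Ch^2.$$

*Consequently, for every $\delta\in(0,1/4)$ and all large $d$,*

$$0\le\int_{\Lambda\times[0,T]}V\,dz-\rho_d\le C_\delta\, d^{-2+2\delta}.\tag{11}$$

*Proof.* Lemma 1 and Eq. (10) give $SH_V\succeq0$. The bracket in Eq. (9) equals $-h_t(D_xf+\lambda_1I)\xi+O(h^2|\xi|^2)$.

If $k$ is the density of $\xi$, then $\xi k=-\nabla\tilde k$, where $\tilde k=(1+|\xi|^2)k/(2n+6)$. Let $\tilde S$ be the operator $S$ with $\tilde k$ in place of $k$. Integration by parts gives $\mathbb E[\nabla V(\zeta)\,\xi^T]=h_t\tilde S(D^2V)$.

By Lemma 1, the matrix $\Pi:=\tilde S(CI-D^2V)$ is positive semidefinite. Since $c-Sc=O(h^2)$ by symmetry of the kernel,

$$H_{V_h}-SH_V=h_t^2\operatorname{tr}\big[(D_xf+\lambda_1I)\Pi\big]+C_1h^2+O(h^2).$$

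The left side is slow. By the choice of $\lambda_1$, and for $C_1$ large, the right side is comparable to the tame function $h^2(1+\operatorname{tr}\Pi)$. Lemma 3 gives $H_{V_h}\succeq SH_V$.

Eq. (4) and symmetry give $SV(\cdot,T)=g+O(h^2)$. Hence $g-V_h(\cdot,T)\asymp h^2$ for $C_1$ large, and Lemma 3 applies again.

For the $L^1$ bound, put $v=(h_t\xi,h\tau)$ and write

$$SV-V=\tfrac12\,\mathbb E\big[V(z+v)+V(z-v)-2V(z)\big].$$

The Hessian $D_z^2V$ is a locally finite measure, and the maps $z\mapsto z+\lambda v$, $|\lambda|\le1$, are volume-preserving bijections. So the second difference has $L^1$ norm at most $Ch^2(|\xi|+|\tau|)^2$ when $h(|\xi|+|\tau|)\le1$. Otherwise the same bound holds because $V$ is bounded. Taking expectations gives the claim.

Finally, Lemma 3(3) with $P=0$ gives a bounded polynomial, feasible at degree $2d$, with error $O(h^2)$. Monotonicity of $\rho_d$ gives Eq. (11). ∎

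## VII. The Local Error Is Bounded By The Gain In The Objective

Fix a tube $\mathcal T$ from Lemma 2. From now on,

$$\delta:=\frac1{4(N+1)(3n+8)},\qquad b:=\frac\delta3,\qquad d^+:=d+\lceil d^{1-b}\rceil,\tag{12}$$

and $\sigma:=d^{-1/(N+1)}$, $\ell:=d^{-3/4}$. Thus $h\le\ell\le\sigma$ and $\ell^3\le h^2$.

Extend $f(x,u^*(z))$ to a bounded Lipschitz field on $\mathbb R^{n+1}$. Let $Y(z)$ be the position at time $0$ of its trajectory through $z$. Define

$$\Gamma(z):=|Y(z)-x_0|/r,\qquad \mathcal T_j:=\{\Gamma<j,\ 0\le t\le T\},$$

so that $\mathcal T=\mathcal T_8$. The function $\Gamma$ is Lipschitz and constant along optimal trajectories. Therefore, almost everywhere on $\mathcal T$ and for $u\in U$,

$$|\mathcal L\Gamma|\le C|u-u^*|,\qquad H_V\ge\alpha|u-u^*|^2.\tag{13}$$

In this section $P$ is feasible at degree $d$, $e:=V-P$, and

$$\int_{\Lambda\times[0,T]}e\,dz\le Ch^2.\tag{14}$$

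We proceed in three steps.

(A) We construct a local sub-VF $Q$ with error $o(d^{-2})$.

(B) We construct a smooth function that dominates local averages of $e$.

(C) We glue $Q$ into $P$, and use the function from (B) to repair the certificate.

### A. An Accurate Sub-VF On The Tube

Functions defined on parts of $\mathcal T$ are extended to $\mathcal B$ by fixed smooth cutoffs, without changing them where they are used in $\mathcal T_7$.

**Lemma 5.** *There is a bounded slow function $Q(z)$ such that, on $\mathcal T_7$,*

$$|Q-V|\le C\ell^3,\qquad|\nabla(Q-V)|\le C\ell^2,\qquad|D^2Q|\le C,$$

*the function $g-Q(\cdot,T)$ is a nonnegative constant, and*

$$H_Q=(\alpha+\tilde\mu)|u-\tilde u|^2+\tilde\mu(1-|u|^2)+R.\tag{15}$$

*Here $\tilde u(z)$ is slow, $|\tilde u-u^*|\le C\ell$, and $\tilde\mu(z),R(z)$ are sums of squares of slow functions.*

*Proof.* For any function $Q$ and any $\tilde\mu\ge0$, completing the square gives Eq. (15) with

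$$\tilde u=-\frac{w_Q}{2(\alpha+\tilde\mu)},\qquad R=H_Q|_{u=0}-\tilde\mu-\frac{|w_Q|^2}{4(\alpha+\tilde\mu)}.\tag{16}$$

For the pair $(V,\mu)$ these formulas give $\tilde u=u^*$ and $R=0$. We modify this pair near each hypersurface $\{\nu=0\}$ of Lemma 2. Functions of $\nu/\ell$ are continued as constants on either side.

Let $V^\pm$ be the analytic continuations of $V$ from the two sides. At an end face, take both from the inner side. Since $V$ is $C^2$, we have $V^+-V^-=O(|\nu|^3)$. Choose a smooth step $\eta_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Choose also a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Near the hypersurface put

$$Q_0:=V^-+\eta_0(\nu/\ell)(V^+-V^-),\qquad \tilde\mu:=\mu\,\big(1-\eta(2\nu/\ell)\big)^2.$$

Elsewhere put $Q_0:=V$ and $\tilde\mu:=\mu$. By Lemma 2(2), $Q_0$ and $\sqrt{\tilde\mu}$ are slow.

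Let $\tilde u_0,R_0$ be given by Eq. (16) for $(Q_0,\tilde\mu)$. Outside the layers $|\nu|\le\ell$ we have $R_0=0$. Inside them,

$$\nabla_z(Q_0-V)=O(\ell^2),\qquad \mu,\tilde\mu=O(\ell),\qquad |w_V|=2\alpha+O(\ell).$$

So the derivative of $R$ with respect to $\tilde\mu$ is $O(\ell)$ there, and $R_0=O(\ell^2)$.

Now define

$$Q:=Q_0-C_2\ell^3\sum_i\int_{\nu_i/\ell}^\infty\eta(s)^2\,ds.$$

By Eq. (16), $R$ vanishes away from the hypersurfaces, and near each one

$$R=\eta(\nu/\ell)^2\Big[R_0+C_2\ell^2\big(\mathcal L\nu|_{u=\tilde u_0}+O(\ell^2)\big)\Big].$$

The bracket is slow. By transversality, and for $C_2$ large, it is comparable to $\ell^2$ on a fixed neighborhood of the hypersurface. So it has a slow square root by Lemma 3. The remaining claims follow directly from the formulas for $Q$ and $\tilde u$. ∎

### B. A Smooth Majorant Of The Error

**Lemma 6.** *We have $e\ge0$ on $\mathcal T$, and $e\le C\sigma$ on $\mathcal T\cap\{t\ge\sigma\}$. For $1\le j\le8$,*

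$$\int_{\mathcal T_j}e\,dz\le C\int_{\mathcal T_j\cap(\Lambda\times[0,T])}e\,dz\le Ch^2.\tag{17}$$

*Proof.* Along optimal trajectories $\dot e=-H_P\le0$, and $e(\cdot,T)\ge0$. So $e$ is nonnegative and nonincreasing along them. The tube stays over $\Lambda$ for a fixed initial time interval, and its parametrization is bi-Lipschitz. This gives Eq. (17).

Let $(y,\sigma)\in\mathcal T$. By Lemma 2(3) and Eq. (14), it can be reached from a point of $\Lambda\times[0,\sigma]$ at which $e\le Ch^2\sigma^{-N}\le C\sigma$. Along the connecting trajectory $\dot P\ge-c\ge-C$, and $V$ is Lipschitz. Hence $e(y,\sigma)\le C\sigma$. Monotonicity extends this bound to $t\ge\sigma$. ∎

**Lemma 7.** *There is a tame function $e_h(z)\le Ch^{1-n}$ such that*

$$C\,SH_V-\mathcal Le_h\succeq0,\qquad\int_{\Omega\times[0,T]}e_h\,dz\le Ch^2.\tag{18}$$

*Moreover, for each fixed $C'$,*

$$h^2+h^{-n-1}\int_{\mathcal T_6\cap B(z,C'h)}e\,d\zeta\le Ce_h(z).\tag{19}$$

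*Proof.* Take $C_3\ge\operatorname{ess\,sup}_{\mathcal T\times U}|\mathcal L\Gamma|$ and put $\eta:=(7-\Gamma-C_3\min\{t,\sigma\})_+$. Let $E:=\eta^2e$ on $\mathcal T$ and $E:=0$ elsewhere. Note that $\eta\ge1/2$ on $\mathcal T_6$.

Let $u\in U$. On $\mathcal T$ we have $\mathcal Le=H_V-H_P\le H_V$. For $t<\sigma$ we have $\mathcal L\eta\le0$. For $t>\sigma$ we have $e\le1$, so Eq. (13) gives

$$2\eta e|\mathcal L\eta|\le\eta^2e^2+C|u-u^*|^2\le E+CH_V.$$

Hence $\mathcal LE\le C(H_V+E)$ almost everywhere on $\{0<t<T\}$.

To handle the jump of $E$ at $t=0$, put

$$E_0:=\mathbf 1_{\{t\le h\}}E,\qquad E_1:=\min\{1,t/h\}E,\qquad E_2(y,s):=E_0(y,s+2h).$$

The only jump of $E_1$ is downward, at $t=T$. Thus $C(H_V+E)+E_0/h-\mathcal LE_1$ is a nonnegative measure for each $u\in U$, and Eq. (10) applies to it.

Integrating by parts in Eq. (9) and using Eq. (7) gives $|\mathcal LSE_1-S\mathcal LE_1|\le C\,SE_1$. Also $E\le E_0+E_1$ and $SE_0\le C\,SE_2$. Consequently

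$$C\,SH_V-\mathcal LSE_1\succeq R_1,\qquad\text{with $R_1$ slow and }\ |R_1|\le C(SE_1+SE_2/h).$$

Since $E_2$ is supported in $\{s\le-h\}$, Eqs. (7) and (8) give $-\mathcal LSE_2\asymp SE_2/h$.

Put $W:=SE_1+C_4SE_2+h^2$ and $e_h:=e^{-C_4t}W$. Both are tame by Eq. (7), and

$$C\,SH_V-e^{C_4t}\mathcal Le_h\succeq R_1+C_4(W-\mathcal LSE_2).$$

For $C_4$ large, the right side is comparable to the tame function $SE_1+SE_2/h+h^2$. So it is $\succeq0$. Multiply by $e^{-C_4t}$ and add $C(2-e^{-C_4t})SH_V\succeq0$ to obtain the first part of Eq. (18). The other bounds follow from Eq. (17) and the size estimates on $K$. ∎

### C. Gluing The Local Sub-VF Into A Feasible Polynomial

**Proposition 2.** *If $P$ is feasible at degree $d$ and satisfies Eq. (14), then*

$$\int_{\mathcal T_3}(V-P)\,dz\le C\Big(\rho_{d^+}-\int_{\Lambda\times[0,T]}P\,dz\Big)+Cd^{-2-\delta}.$$

*Proof.* Let $\phi$ be the mollification of $\frac\pi2\min\{1,(5-\Gamma)_+\}$ by a smooth nonnegative kernel supported in $B(0,h)$. Then $\phi$ is slow and $|\nabla_z\phi|\le C$. Since $\Gamma$ is constant along a Lipschitz flow, $\mathcal L\phi|_{u=u^*}=O(h)$. The cutoff $\chi:=\sin^2\phi$ equals one on $\mathcal T_3$ and vanishes outside $\mathcal T_{5+Ch}$.

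Put $F:=Q-P$, $\varepsilon:=d^{-3\delta}$ and

$$a(t):=\gamma_1\varepsilon\Big(1+\int_t^T\Delta(s)^{-3/4}ds\Big),$$

with $\gamma_1>0$ small. The function $a$ is slow, and $a\asymp\varepsilon$ because $(s(T-s))^{-3/4}$ is integrable. Our competitor is

$$J:=(1-\varepsilon)(P+\chi F)+\varepsilon V_h-a\,e_h.$$

It satisfies

$$H_J=(1-\varepsilon)\big[(1-\chi)H_P+\chi H_Q+F\mathcal L\chi\big]+\big[\varepsilon H_{V_h}-a\mathcal Le_h\big]+\gamma_1\varepsilon\Delta^{-3/4}e_h.\tag{20}$$

Here $(1-\chi)H_P=\cos^2\!\phi\,H_P\succeq0$. By Proposition 1 and Eq. (18), the second bracket is $\succeq(\varepsilon-Ca)SH_V\succeq0$ when $\gamma_1$ is small. It remains to show that the last term absorbs the error $F\mathcal L\chi$.

**Part 1 of Proof: A certificate for the cutoff error.** Write $\mathcal L\chi=v_0+v_1$, where

$$v_0:=\mathcal L\chi|_{u=\tilde u}=O(\ell),\qquad v_1:=\sin(2\phi)\,\nabla\phi^TG\,(u-\tilde u).$$

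Both functions are bounded and slow. For $\gamma$ small, the matrix $\alpha I-4\gamma\cos^2\!\phi\;G^T\nabla\phi\nabla\phi^TG$ has a slow square root. Hence Eq. (15) gives

$$\chi H_Q\succeq\alpha\chi|u-\tilde u|^2\succeq\gamma v_1^2.$$

Let $v$ be slow, and let $\lambda>0$ be a number such that $\lambda$ and $1/\lambda$ are moderate. Eq. (5) and the identity

$$(q_j+F)(\lambda+v)^2+(q_j-F)(\lambda-v)^2=2q_j(\lambda^2+v^2)+4\lambda vF$$

give

$$\psi_j^2\,vF\succeq-\psi_j^2\,q_j\frac{\lambda^2+v^2}{2\lambda}.\tag{21}$$

With $v=v_1$ and $\lambda=q_j/(2\gamma)$, this yields $\psi_j^2(v_1F+\gamma v_1^2)\succeq-Cq_j^2\psi_j^2$.

If instead $|v|\le\lambda/2$, then $\lambda^2-v^2$ has a slow square root, and Eq. (21) yields $\psi_j^2vF\succeq-\lambda q_j\psi_j^2$. We use this with $(v,\lambda)=(v_0,C\ell)$, and also with $(v_1,C)$ when $q_j>1$. Summing over the cells that meet $\operatorname{supp}\chi$ gives

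$$\chi H_Q+F\mathcal L\chi\succeq-Z,\qquad Z:=C\sum_j\psi_j^2\,q_j\big(\ell+\min\{1,q_j\}\big).\tag{22}$$

**Part 2 of Proof: Absorbing $Z$.** On $\mathcal T_6$ we have $|F|\le e+Ch^2$. Eqs. (6) and (19) therefore give, at every point of $\operatorname{supp}\psi_j$,

$$q_j\le C(dh)^{2n+3}\Delta^{-1/2}e_h.$$

If $\mathcal C_j\subset\{t\ge\sigma\}$, then $q_j\le C(dh)^{n+1}\sigma$ by Lemma 6. Otherwise $\Delta\le C\sigma$ on $\mathcal C_j$. In both cases

$$\ell+\min\{1,q_j\}\le C(dh)^{n+1}(\sigma/\Delta)^{1/4}.$$

By Eq. (12), $dh=d^\delta$ and $\sigma^{1/4}=d^{-(3n+8)\delta}$. Hence

$$0\le Z\le C(dh)^{3n+4}\sigma^{1/4}\Delta^{-3/4}e_h=Cd^{-\delta}\,\varepsilon\Delta^{-3/4}e_h.$$

So $\gamma_1\varepsilon\Delta^{-3/4}e_h-(1-\varepsilon)Z$ is slow and comparable to the tame function $\varepsilon\Delta^{-3/4}e_h$. Lemma 3 and Eqs. (20) and (22) give $H_J\succeq0$.

**Part 3 of Proof: Comparing objective values.** At $t=T$,

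$$g-J=(1-\varepsilon)\big[(1-\chi)(g-P)+\chi(g-Q)\big]+\varepsilon(g-V_h)+ae_h,$$

and each term is $\succeq0$. Lemma 3(3) gives a polynomial within $Cd^{-3}$ of $J$ that satisfies the degree and SOS constraints at degree $d+Cd_0\le d^+$. Since $|J|\le|P|+Cd^{n-1}$, its $L^2$ norm is at most $d^A+Cd^{n-1}\le(d^+)^A$. It is therefore feasible at degree $d^+$.

With all integrals taken over $\Lambda\times[0,T]$, we obtain

$$\begin{aligned}\rho_{d^+}-\int P&\ge(1-\varepsilon)\int\chi(Q-P)+\varepsilon\int(V_h-P)-\int ae_h-Cd^{-3}\\&\ge\tfrac12\int\chi e-C\ell^3-C\varepsilon h^2.\end{aligned}$$

The second inequality uses $P\le V$, Lemma 5, Proposition 1 and Eq. (18). Now $\ell^3=d^{-9/4}$ and $\varepsilon h^2=d^{-2-\delta}$. Eq. (17) with $j=3$ completes the proof. ∎

## VIII. A Performance Bound And Asymptotic Optimality Of The Controllers

We now turn the local error estimate into a bound on the closed-loop cost. As in [6], the key is to limit how much the closed-loop flow compresses volume.

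**Theorem 1.** *Assume A1–A3, and let $b$ and $d^+$ be as in Eq. (12). There is an open set $\Lambda_0\subset\Lambda$ of full measure with the following property. For each compact $\Lambda'\subset\Lambda_0$ there is a constant $C$ such that, for every $d\geq 1$ and every $P$ feasible for (3) at degree $d$,*

$$\int_{\Lambda'}L(x_0,P)\,dx_0\le C\Big[d^2\Big(\rho_{d^+}-\int_{\Lambda\times[0,T]}P\,dz\Big)+d^{-b}\Big].\tag{23}$$

*Proof.* Let $\Lambda_0$ be the union of the balls $B(x_0,r)$ from Lemma 2. By compactness it suffices to treat one such ball $B$.

Since $L$ is bounded, Eq. (23) is trivial if $d$ is bounded or if $\rho_{d^+}-\int P\ge d^{-2}$. In the remaining case, Eq. (11) implies Eq. (14), so Proposition 2 applies.

**Part 1 of Proof: Derivatives of the error.** Put $\Phi:=|\nabla(P-Q)|+|D^2(P-Q)|$. By Lemma 3(1), $P-Q$ differs negligibly in $C^2$ from a polynomial of degree $d$. Cover each time slice of $\mathcal T_2$ by boundedly many cubes of fixed size whose doubles lie in the corresponding slice of $\mathcal T_3$. Bernstein's inequality (Fact 1) and Lemma 5 give

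$$\int_{\mathcal T_2}\Phi\,dz\le Cd^2\Big(\int_{\mathcal T_3}(V-P)\,dz+\ell^3\Big).\tag{24}$$

**Part 2 of Proof: The closed loop.** Let $x(y,t)$ be the closed-loop trajectory from $y\in B$. Since $\kappa$ is Lipschitz, Lemma 5 gives

$$|k_P-u^*|\le C(\Phi+\ell^2)\qquad\text{on }\mathcal T_2.\tag{25}$$

Likewise, at each point of $\mathcal T_2$, the local Lipschitz constant in $x$ of $f(x,k_P)$ is at most $C(1+\Phi)$.

Fix a small $\gamma>0$. Let $\tau(y)$ be the first time at which $\int_0^t\Phi(x(y,s),s)\,ds$ reaches $\gamma$, or $T$ if there is no such time. Let $I(y)\le\gamma$ be the value of this integral at $\tau(y)$.

The function $\Gamma$ is Lipschitz and constant along the optimal flow. So Eq. (25) gives $\Gamma\le1+C(\gamma+\ell^2)<2$ along the trajectory up to time $\tau(y)$. The trajectory therefore stays in $\mathcal T_2$ until then.

Up to the same time, Gronwall's inequality bounds the Jacobian determinant of $y\mapsto x(y,t)$ below by $e^{-C(T+\gamma)}$, almost everywhere. This map is injective and Lipschitz, so a change of variables gives

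$$\int_BI(y)\,dy=\int_0^T\!\!\int_{\{y:\,\tau(y)>t\}}\Phi(x(y,t),t)\,dy\,dt\le C\int_{\mathcal T_2}\Phi\,dz.\tag{26}$$

If $I(y)<\gamma$, the whole trajectory lies in $\mathcal T_2$, where $V$ is $C^1$. Since $H_V$ vanishes at $u^*$ and is Lipschitz in $u$, Eq. (25) gives

$$L(y,P)=\int_0^TH_V\big(x(y,t),k_P(x(y,t),t),t\big)\,dt\le C\big(I(y)+\ell^2\big).$$

If $I(y)=\gamma$, the same upper bound holds because $L$ is bounded.

Integrate over $B$, and apply Eq. (26), Eq. (24) and Proposition 2. The remainder is $O(d^{-\delta}+d^2\ell^3+\ell^2)=O(d^{-b})$. ∎

Theorem 1 is useful at degrees where the objective gains little from a small increase of the degree. Define

$$\mathcal G:=\{d:\ \rho_d>-\infty,\ \ \rho_{d^+}-\rho_d\le d^{-2-b/4}\}.$$

**Theorem 2.** *Assume A1–A3. At most $CD^{1-b/4}$ degrees $d\le D$ lie outside $\mathcal G$. For $d\in\mathcal G$, let $P_d$ be any feasible point of (3) with objective value at least $\rho_d-d^{-3}$. Then*

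$$\lim_{d\to\infty,\ d\in\mathcal G}\ \int_\Lambda L(x_0,P_d)\,dx_0=0.$$

*On each compact subset of $\Lambda_0$ the integral is $O(d^{-b/4})$. Along any sequence in $\mathcal G$ that grows at least geometrically, $L(x_0,P_d)\to0$ for almost every $x_0\in\Lambda$.*

*Proof.* Let $D$ be large. In the sum of $\rho_{d^+}-\rho_d$ over $D\le d<2D$, each increment $\rho_{j+1}-\rho_j$ with $j\ge D$ occurs at most $\lceil(2D)^{1-b}\rceil$ times. Eq. (11), with $b/4$ in place of $\delta$, gives

$$\sum_{D\le d<2D}(\rho_{d^+}-\rho_d)\le CD^{1-b}\Big(\int_{\Lambda\times[0,T]}V\,dz-\rho_D\Big)\le CD^{-1-b/2}.$$

Each degree outside $\mathcal G$ contributes at least $(2D)^{-2-b/4}$. So this block contains at most $CD^{1-b/4}$ such degrees. Summing over dyadic blocks proves the first claim.

For $d\in\mathcal G$, Theorem 1 gives the rate on compact subsets of $\Lambda_0$. These sets exhaust $\Lambda$ up to measure zero, and $L$ is bounded, so the integral over $\Lambda$ tends to zero. Along a geometrically growing sequence the bounds $d^{-b/4}$ are summable. This gives convergence almost everywhere. ∎

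Costs that are affine in the input, as in the controller examples of [1], can be treated by regularization.

**Corollary 1.** *Suppose A1–A3 hold, except that $c$ has no quadratic term in $u$. Add $\alpha|u|^2$ to $c$, for any $\alpha>0$, and construct $\mathcal G$, $P_d$ and $k_{P_d}$ for the regularized OCP. Let $L_0(x_0,P_d)$ be the loss of this controller in the original OCP. Then*

$$\limsup_{d\to\infty,\ d\in\mathcal G}\ \int_\Lambda L_0(x_0,P_d)\,dx_0\le\alpha T\operatorname{vol}(\Lambda).$$

*Proof.* Regularization increases the cost of each input by an amount between $0$ and $\alpha T$. Hence $L_0\le L+\alpha T$, and Theorem 2 applies. ∎

## IX. Conclusion

For strongly accessible input-affine polynomial OCPs with quadratic input cost, inputs in a ball and inactive state constraints, the controllers obtained from the SOS program (3) are asymptotically optimal in mean at almost all degrees. The VF may have kinks and the input may saturate. The good degrees are determined by the optimal values of the SOS programs.

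The constant in Theorem 1 is not explicit, so the bound is not yet a numerical certificate. We do not know whether any degrees really have to be excluded, or whether the norm constraint is needed when $\Lambda\ne\Omega$. Unregularized bang-bang controllers and active state constraints are not covered.

## Appendix A: Small Polynomials Have Certificates Of Almost The Same Degree

Let $y\in[-1,1]^k$ stand either for the rescaled time ($k=1$) or for the rescaled time together with $u$ ($k=m+1$). In both cases $1-y_i^2\in\mathcal M_2$. Let $\omega$ be the product of two probability measures: the projection onto $\Omega$ of the uniform measure on the unit sphere in $\mathbb R^{n+1}$, and the Chebyshev measure on $[-1,1]^k$.

**Lemma 8.** *If $F(x,y)$ is a polynomial of degree at most $D\ge1$, then*

$$CD^{n+k}\int|F|\,d\omega\pm F\in\mathcal M_{D+C},$$

*where $C$ depends only on $n$ and $k$.*

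*Proof.* First let $a(x)$ have degree at most $j$, and lift $x$ to $\hat x=(x,x_{n+1})$ on the sphere. The reproducing kernel of spherical polynomials of degree at most $j$ has the form $Z_j(\hat x^T\eta)$. Here $\deg Z_j=j$ and $|Z_j|\le Z_j(1)\le C(j+1)^n$ on $[-1,1]$.

Apply Fact 3 to $Z_j(1)\pm Z_j$, and note that $1-(\hat x^T\eta)^2=|\hat x-(\hat x^T\eta)\eta|^2$ on the sphere. Integrating against $|a(\eta)|$, with the sign chosen according to that of $a(\eta)$, shows that $Z_j(1)\int|a|\,d\omega\pm a$ is SOS on the sphere, with degree at most $j+2$. Substitute $x_{n+1}^2=1-|x|^2$ and average over the sign of $x_{n+1}$. This gives

$$C(j+1)^n\int|a|\,d\omega\pm a\in\mathcal M_{j+2}.\tag{27}$$

Next expand $F=\sum_\beta a_\beta(x)T_\beta(y)$ in products of Chebyshev polynomials. There are $O(D^k)$ terms, with $\deg a_\beta\le D-|\beta|$ and $\int|a_\beta|\,d\omega\le2^k\int|F|\,d\omega$. By Eq. (27), the number $q:=CD^n\int|F|\,d\omega$ satisfies $q\pm a_\beta\in\mathcal M_{D-|\beta|+2}$.

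The identity $T_j=2T_{\lceil j/2\rceil}T_{\lfloor j/2\rfloor}-T_{j\bmod2}$ writes $T_\beta$ as a sum of at most $3^k$ terms $\pm T_{\beta'}T_{\beta''}$, with $|\beta'|,|\beta''|\le(|\beta|+k)/2$. For such a term put $p_\pm:=(T_{\beta'}\pm T_{\beta''})/2$. Then

$$T_{\beta'}T_{\beta''}=p_+^2-p_-^2,\qquad 1-p_\pm^2=p_\mp^2+\tfrac12(1-T_{\beta'}^2)+\tfrac12(1-T_{\beta''}^2).$$

The polynomial $1-T_j(y_i)^2$ is $1-y_i^2$ times a square. Telescoping over the coordinates therefore gives $1-p_\pm^2\in\mathcal M_{|\beta|+C}$. For $p\in\{p_+,p_-\}$ it follows that

$$q\pm a_\beta p^2=p^2(q\pm a_\beta)+q(1-p^2)\in\mathcal M_{D+C}.$$

Summing over all terms proves the lemma. ∎

## Appendix B: Standard Results

**Fact 1** (Christoffel and Bernstein inequalities [20], [21]). If $p$ is a univariate polynomial of degree at most $D\ge1$ and $|\tau|\le1$, then

$$|p(\tau)|\le\frac{CD}{\sqrt{1-\tau^2+D^{-2}}}\int_{-1}^1|p|,\qquad \int_{-1/2}^{1/2}|p^{(j)}|\le C_jD^j\int_{-1}^1|p|.$$

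**Fact 2** (Markov's inequality [22]). On a fixed convex body in $\mathbb R^{n+1}$, every polynomial of degree at most $D\ge1$ satisfies $\sup|\nabla_zp|\le CD^2\sup|p|$. Consequently $\sup|p|\le CD^{2n+2}\int|p|$.

**Fact 3** (S-lemma [23] and the Markov-Lukács theorem). A quadratic polynomial that is nonnegative on $U$ equals $s_0+\lambda(1-|u|^2)$, with $s_0$ a quadratic SOS and $\lambda\ge0$. A univariate polynomial of degree $j$ that is nonnegative on $[-1,1]$ equals $s_0+(1-\tau^2)s_1$, with $s_0,s_1$ SOS and both terms of degree at most $j+1$.

**Fact 4** (Krener [24]). Suppose that the Lie algebra generated by a family of smooth vector fields on $\mathbb R^k$ has full rank at $z$. For every $\epsilon>0$ there are members $F_1,\dots,F_k$ of the family such that

$$\tau\mapsto e^{-\tau_kF_k}\circ\cdots\circ e^{-\tau_1F_1}(z)$$

has rank $k$ at some $\tau\in(0,\epsilon)^k$.
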